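# THE COMPLEXITY OF THE MODIFIED AUCTION ALGORITHM ON EQUIVALENT SHORTEST PATH PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas [Ber92] observed that the advantage of his modified auction algorithm disappears when a shortest path problem is converted to a suitable equivalent one. We determine how much can be gained by a conversion. We allow any new graph that is chosen independently of the arc lengths, has arc lengths that are sums of the given ones, and preserves the shortest distance. The initial prices are zero. For graphs with $N$ nodes, the best worst-case running time obtainable in this way is $\exp(N^{1/2+o(1)})$. For complete layered graphs with $L$ stages and width $w\ge L$, it is $w^{\Theta(\sqrt L)}$. The upper bounds use a fixed tie-breaking rule. The lower bounds hold for all tie-breaking rules and for conversions of any size, with or without cycles.

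## 1. THE MODIFIED AUCTION ALGORITHM

Let $H$ be a directed graph without loops or parallel arcs, with origin $1$, destination $t$, and nonnegative arc lengths $a_{ij}$. Following [Ber92], we require that $t$ be reachable from $1$, that every cycle have positive length, that at least two arcs leave the origin, and that every node other than $t$ have an arc to a node other than $1$. Arcs entering $1$, arcs leaving $t$, and nodes unreachable from $1$ do not affect the algorithm, so we assume that there are none.

Let $A(i)$ consist of the end nodes of the arcs leaving $i$, together with $i$ itself if $i\ne1$, and put $a_{ii}=0$. The algorithm starts with the path $P=(1)$ and the prices $p_j=0$, $j\neq 1$. It stops when $P$ reaches $t$.

**Typical Iteration**

With $i$ the last node of $P$, select $j\in A(i)$ minimizing $a_{ij}+p_j$, taking $j\ne i$ if there is such a minimizer. Set

$$p_j:=\min_{k\in A(i),\,k\ne j}\{a_{ik}+p_k\}-a_{ij}. \tag{1}$$

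If $j=i$, remove $i$ from $P$ (a *contraction*). Otherwise append $j$ to $P$ (an *extension*).

We say that $i$ *bids for* $j$. A *run* is an execution with the remaining ties broken in some way. Its *work* is the sum of $|A(i)|$ over its iterations.

We use the following results of [Ber92, Sections 3 and 5]. Every run terminates, prices never decrease, and $P$ is always a simple path and a shortest path to its last node. Moreover, the numbers $\pi_i=\min_{j\in A(i)}\{a_{ij}+p_j\}$ satisfy

$$\pi_i=a_{ij}+p_j\quad\forall\,(i,j)\in P,\qquad\qquad \pi_i=p_i\quad\forall\, i\notin P. \tag{2}$$

## 2. EQUIVALENT SHORTEST PATH PROBLEMS

The behavior of the algorithm depends on how the problem is presented. In [Ber92, Section 3, property (g)], some arcs are copied and some arcs of length zero are added, after which the method behaves like the original auction algorithm of [Ber91]. We ask whether a change of this kind can instead make the method fast.

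Let $G$ be a directed graph with arc set $E$, a source, a sink reachable from the source, and variable arc lengths $x=(x_e)_{e\in E}$. A *form* is a vector $F\in\mathbb Z^E$, and its *value* is $F\cdot x$. A *conversion* of $G$ is a finite graph $H$ with a nonnegative form $F_{ij}$ on each arc, such that for every $x>0$:

(a) With the lengths $a_{ij}=F_{ij}\cdot x$, the graph $H$ satisfies the requirements of Section 1.

(b) The shortest distance from $1$ to $t$ in $H$ equals the shortest distance from source to sink in $G$.

Thus each length in $H$ is a sum of lengths of $G$, possibly empty and possibly with repetitions. Node splitting, arc duplication, shortcuts, and unrolling into layers are examples. However, $H$ need not resemble $G$. It may have cycles, it may have paths that correspond to nothing in $G$, and it may add up the lengths of different paths of $G$ in different orders.

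The *layered graph* $G(w,L)$ has a source, then $L-1$ layers of $w$ nodes each, and then a sink, with all arcs from each layer to the next. Each of its source-to-sink paths has $L$ arcs. Logarithms are to base 2.

**Proposition 1:** Suppose that every simple source-to-sink path of $G$ has at most $L$ arcs. Let $w\ge 2$ be the number of nodes of $G$, or the width if $G=G(w,L)$. For an integer $b\ge1$ put $d=\lceil L/b\rceil$. Then $G$ has an acyclic conversion with $O(dw^{b+1})$ arcs and a numbering of its nodes such that, if ties among extensions go to the lowest numbered node, the work is $O(dw^{b+d+2})$ for every $x>0$.

For the lower bounds we give the algorithm the most favorable tie-breaking. Let $T(H)$ be the supremum over $x>0$ of the least number of iterations of a run on $H$. Define $W(H)$ in the same way for the work, so that $W(H)\ge T(H)$.

**Proposition 2:**

(a) Every conversion $H$ of $G(2,L)$ has $W(H)\ge 2^{\Omega(\sqrt{L/\log L})}$.

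(b) For each constant $c$, every conversion $H$ of $G(2,L)$ with at most $L^c$ arcs has $T(H)\ge 2^{\Omega(L/\log^2L)}$.

(c) If $w\ge L\ge4$, every conversion $H$ of $G(w,L)$ has $W(H)\ge w^{\sqrt L/2-6}$.

These bounds pass to every graph that contains the layered graph with the same source and sink. Indeed, replace the length of each additional arc by the sum of all lengths of the layered graph. This turns a conversion of the larger graph into a conversion of the smaller one.

Taking $b=\lceil\sqrt L\rceil$ or $b=\lceil\log L\rceil$ in Proposition 1, we obtain the following bounds on the worst-case work with the best conversion.

| Graph | Lower bound | Upper bound |
|---|---|---|
| Complete directed graph, $N$ nodes | $2^{\Omega(\sqrt{N/\log N})}$ | $2^{O(\sqrt N\log N)}$ |
| $G(2,L)$ | $2^{\Omega(\sqrt{L/\log L})}$ | $2^{O(\sqrt L)}$ |
| $G(2,L)$, conversions of polynomial size | $2^{\Omega(L/\log^2L)}$ | $2^{O(L/\log L)}$ |
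| $G(w,L)$, $w\ge L\ge 4$ | $w^{\sqrt L/2-6}$ | $O(w^{2\sqrt L+5})$ |

## 3. THE NEW CONVERSION

We now prove Proposition 1. The idea is to cross $b$ stages of $G$ at a time, using a subgraph that behaves like a single arc whose length is the minimum of several forms.

Delete the arcs leaving the sink of $G$, and give the sink a loop of length zero. The shortest distance is then the least length of a source-to-sink walk with exactly $db$ arcs. Let $V_k$ be the set of nodes reached after $kb$ arcs of such a walk. For $k=0,\ldots,d$ and $u\in V_k$, create a *hub* $(u,k)$. The hub with $k=0$ is denoted by $s$, and the hub with $k=d$ is $t$.

Suppose that $u\in V_{k-1}$ and $v\in V_k$ are joined by $n\ge1$ walks of $b$ arcs, whose lengths are given by the forms $F_1,\ldots,F_n$. Between the two hubs we insert a *selector*. It has two chains of arcs of length zero,

$$(u,k-1)\to c_1\to\cdots\to c_{n+1},\qquad\qquad m_0\to m_1\to\cdots\to m_n\to(v,k),$$

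and, for $i=1,\ldots,n$, the two arcs $(c_i,m_0)$ and $(c_{n+1},m_i)$, both with form $F_i$. We number the nodes so that a tie at $c_i$ between $m_0$ and $c_{i+1}$ goes to $m_0$. The *length of the selector* is $f=\min_i F_i\cdot x$.

Finally, adapting property (g) of [Ber92], we add the origin $1$, two nodes $g,g'$, and the arcs $(1,g),(1,g'),(g,s),(g',s)$ of length zero. The result is an acyclic conversion. There are $O(dw)$ hubs, and at most $w^b$ walks start at each, so there are $O(dw^{b+1})$ arcs. A run has the following properties.

(a) *From $s$ onward, extensions do not change prices.* The inequalities

$$p_i\le a_{ij}+p_j\qquad\text{for all arcs }(i,j)\text{ with }i\notin\{1,g,g'\} \tag{3}$$

hold initially. Given (3), an iteration at such a node $i$ extends along an arc that is *tight* in (3) if there is one, and then changes no price. Otherwise it contracts and strictly raises $p_i$ to the minimum of the right side. Both steps preserve (3).

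It remains to check the extensions to $s$. Whenever $P=(1)$, we have $\max\{p_g,p_{g'}\}=p_s$. Indeed, given this equality, the origin bids for the cheaper node, say $g$, and sets $p_g=p_s$. Then $g$ extends to $s$ without changing $p_s$. After the next contraction at $s$, node $g$ contracts and takes the new price of $s$, which restores the equality.

Call the period from an extension to $s$ until the next contraction at $s$, or until termination, a *phase*. Different phases have different values of $p_s$. A node $j$ entered during a phase has price $p_s$ minus its distance from $s$, and it leaves $P$ with a larger price. Hence it is entered at most once in that phase.

(b) *Whenever $P$ contains no node of a selector, all its nodes $c_i$ have a common price $p^c$, and all its nodes $m_i$ have a common price $p^m$. Moreover, $p^m$ is a past or present price of the exit hub, and $p^c$ is either $0$ or $f+p^m$.* This holds initially. Suppose that $P$ enters the selector and later withdraws from it. By (3), at the time of entry $p^c\le f+p^m$.

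If the inequality is strict, no arc between the chains is tight. Then $P$ advances to $c_{n+1}$ and withdraws, giving every $c_i$ the price $f+p^m$.

If equality holds, $P$ advances to the first $c_i$ with $F_i\cdot x=f$, crosses to $m_0$, and advances to $m_n$. After a possible visit to the exit hub, it withdraws to $c_i$, giving all of $m_0,\ldots,m_n$ the current price of that hub. This price exceeds the old $p^m$. Now no arc between the chains is tight, and the visit ends as in the first case.

(c) *There are at most $2w^d$ phases.* A contraction at a hub gives it the price $p^c$ of one of its outgoing selectors. By (b) and induction, every price of a hub is the total length of a possibly empty sequence of consecutive selectors starting there. At most $\sum_{k=0}^d w^k\le 2w^d$ such sequences start at $s$.

(d) *The work in a phase is $O(dw^{b+2})$.* By the proof of (b), each node $c_{n+1}$ bids at most once. The other selector nodes have at most two outgoing arcs and bid at most three times. A hub has at most $w$ outgoing arcs and bids at most $w+1$ times.

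Between phases the work is bounded by a constant, so (c) and (d) prove Proposition 1. **Q.E.D.**

## 4. RELATION TO EARLIER WORK

Without conversion, the number of iterations is not bounded by any function of the number of nodes. For the original algorithm this is caused by cycles of small length [Ber91], and property (g) of [Ber92] transfers the difficulty to the modified algorithm. These examples concern one fixed presentation of the problem, and unrolling the graph removes their cycles. We know of no earlier lower bound for auction algorithms that holds over all conversions.

The strongly polynomial auction algorithms of [BPS95] delete arcs using information found during the run. Proposition 2 shows that no conversion fixed in advance can replace this mechanism. Our proof uses both the integrality of the forms and the preservation of the distance. We make no claim about fractional coefficients, transformations that shift the optimal value, or initial prices computed from the lengths.

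Both propositions also hold, up to constant factors, for the original algorithm. By Section 3(a), placing the nodes $1,g,g'$ in front of any graph makes the modified algorithm carry out the original one, with three extra iterations per phase. By [Ber92, Section 4], the algorithm of Cerulli, De Leone, and Piacente [CDP92] differs from the modified one only through arcs that lead back into $P$. Both propositions therefore apply to it for acyclic conversions.

A conversion is a branching program over the $(\min,+)$ semiring, with sums of variables as arc labels. Lower bounds on the size of such programs for shortest paths are given in [JuS16], and bounds for formulas of small depth in [MNT18]. They do not imply Proposition 2, since a conversion may have polynomial size and any depth.

We borrow four ideas:

- Every path of $G$ must appear as a path of $H$. This is a standard fact about $(\min,+)$ computations; see [JeS82] and [Juk15, Lemma 2].
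- Cutting into about $\sqrt L$ blocks is the usual depth-four construction for iterated matrix products.
- Discarding variables to eliminate long monomials is a usual step in the corresponding lower bounds; see [KuS14] and its references.
- Lengths that grow like powers of two are a familiar way to force repeated visits in a search algorithm [Mar77].

## 5. LOWER BOUND PROOF

We attach a *level* to each iteration and exhibit many distinct levels. There are two main difficulties. If $H$ has cycles, the subtraction in Eq. (1) can produce prices that are not lengths of walks, even at nodes outside $P$. Also, different paths of $H$ may traverse the stages of $G$ in different orders. Lemma 2 deals with the first difficulty and Lemma 4 with the second.

### Levels

Let $D_j$ be the shortest distance from $1$ to $j$ in $H$, and put

$$q_j=D_j+p_j,\qquad\qquad r_{ij}=D_i+a_{ij}-D_j\ge0 .$$

The *level* of an iteration that bids for $j$ is the value of $q_j$ before the bid. The length of $P$, both before and after the iteration, is at most the level. A node $k$ is *active at level* $\tau$ if $k\in P$ immediately after some extension of level $\tau$.

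**Lemma 1:**

(a) The level of an iteration equals $\min_{k\ne1}q_k$ at its start. Hence levels never decrease, and the last level is $D_t$. If at some time $k\notin P$ and $q_k<D_t$, then $k$ is later appended to $P$ at level $q_k$.

(b) Let $(k,l)$ be an arc such that $r_{kl}$ is less than the length of every cycle. If $l$ is active at level $\tau$ and $\tau+r_{kl}<D_t$, then $k$ is active at some level in $[\tau,\tau+r_{kl}]$.

**Proof:** (a) Put $\kappa_k=D_k+\pi_k$, so that $\kappa_k\le q_k$ for $k\ne 1$. Suppose that $i$ bids for $j$ at level $\lambda$. Since $P$ remains a shortest path, we have $r_{ij}=0$ and $\kappa_i=\lambda$.

For $(k,l)\in P$, Eq. (2) gives $\kappa_k=q_l\ge\kappa_l$. Thus $\kappa_k\ge\lambda$ on $P$. If $l\notin P$ and $k$ is its parent in a shortest path tree, Eq. (2) gives $\kappa_l=q_l\ge\kappa_k$. By induction along the tree, $q_l\ge\kappa_l\ge\lambda$ for all $l\neq1$. For the last assertion, $q_k$ must change before the level reaches $D_t$, and while $k\notin P$ only an extension to $k$ can change it.

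(b) Consider the extension that makes $l$ active at level $\tau$. If $k\in P$ afterwards, we are done. Otherwise $q_k\ge\tau$, and by (a) it suffices to prove $q_k\le\tau+r_{kl}$.

If $k$ has never been in $P$, then $q_k=D_k\le D_l+r_{kl}\le\tau+r_{kl}$. Otherwise consider the most recent contraction at $k$. It set $q_k\le r_{kl}+\bar q_l$, where $\bar q_l$ is the value of $q_l$ at that time. Node $l$ was then outside $P$, since otherwise the arc $(k,l)$ would close a cycle of length $r_{kl}$ with part of $P$. So $l$ has since been appended at level $\bar q_l$, which gives $\bar q_l\le\tau$. **Q.E.D.**

### Cycles

From now on we assume $T(H)<\infty$, as otherwise there is nothing to prove. For each $x$ we consider a run with at most $T(H)$ iterations.

The form of a path of $H$ is the sum of the forms of its arcs. Each price $p_j$ is the value of a *price form* $\Phi_j$, which is initially zero. When $i$ bids for $j$, choose $k$ attaining the minimum in Eq. (1), and set

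$$\Phi_j:=F_{ik}+\Phi_k-F_{ij},\qquad\text{where }F_{ii}=0. \tag{4}$$

Since the number of iterations is bounded, there is a constant $C\ge1$, independent of $x$, such that $\|F\|_1+\|\Phi_j\|_1\le C$ whenever $F$ is the form of a simple path and $\Phi_j$ is a price form.

Let $X\subset E$ meet every source-to-sink path of $G$. Let $H_X$ consist of the nodes and arcs of $H$ that can be reached from $1$ using only arcs whose forms vanish on $X$. Define $A_X(i)$ in $H_X$ as $A(i)$ was defined in $H$.

The *holder* of a node $j\neq1$ is its predecessor on $P$ if $j\in P$, and is $j$ itself otherwise. The holder and the price of $j$ change only through a bid for $j$, after which the bidder is the holder.

**Lemma 2:** There is a simple path $R$ in $H_X$, starting at $1$ and independent of $x$, with the following properties. Define the *owner* of a node $j\ne1$ of $H_X$ to be its predecessor on $R$ if $j\in R$, and $j$ itself otherwise.

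(a) For $j\in R$, the only simple path from $1$ to $j$ in $H_X$ is the initial part of $R$.

(b) If $P$ lies in $H_X$ and its last node $i$ is the owner of $j$, then every $k\in A_X(i)$ other than $j$ is held by its owner.

**Proof:** Consider a run with $x_e=10C$ on $X$ and $x_e=1$ elsewhere. Every price is either at most $C$ or at least $9C$. In the latter case we call it *high*. Nodes $j$ of $H_X$ have $D_j\le C$, whereas $D_t\ge10C$. By Lemma 1(a), all nodes $j\ne1$ of $H_X$ eventually have high prices. Number them $j_1,\ldots,j_n$ in the order in which this happens, and let $i_m$ be the bidder that first makes $p_{j_m}$ high.

That bid has level at most $2C$, so $P$ lies in $H_X$ before and after it. By Eq. (1), every other node of $A_X(i_m)$ has price at least $9C-C$, and so is already high. Therefore

$$j_m\in A_X(i_m)\subset\{j_1,\ldots,j_m\},\qquad m=1,\ldots,n. \tag{5}$$

In particular the $i_m$ are distinct. Let $v$ be the one remaining node of $H_X$. The rest of the proof uses only (5), which does not involve the lengths.

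A simple path $S$ from $1$ in $H_X$ defines a bijection $\mu_S$ from the nodes of $H_X$ other than the last node of $S$ onto the nodes of $H_X$ other than $1$. It sends a node of $S$ to its successor and every other node to itself, so $\mu_S(i)\in A_X(i)$. If $S$ does not end at any of $i_1,\ldots,i_m$, then (5) and induction give $\mu_S(i_l)=j_l$ for $l\le m$.

It follows that there is exactly one simple path $R$ from $1$ to $v$, and that $i_m$ is the owner of $j_m$. Applying the same observation to a path $P$ that ends at $i_m$ proves (b).

For (a), let $S$ be a simple path from $1$ to $j\in R$. Follow $S$ until it first meets the part of $R$ from $j$ to $v$, and then follow $R$ to $v$. The result is a simple path, so it equals $R$. Hence $S$ follows $R$ as far as $j$, where it ends. **Q.E.D.**

### Lanes and routes

Now let $G=G(w,L)$. We identify a path of $G$ with its incidence vector. For each source-to-sink path $\gamma$, fix a simple path $Q_\gamma$ from $1$ to $t$ in $H$ with form $\gamma$. To see that one exists, take rationally independent lengths for which $\gamma$ is shortest. A shortest path of $H$ has the same length, and hence the same form.

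An arc of $H$ is *essential* if its form is nonzero and it lies on some $Q_\gamma$. Its form is then the incidence vector of a subset of $\gamma$. If $M$ is the number of essential arcs, we have

$$W(H)\ge M. \tag{6}$$

Indeed, when all $x_e=1$, the start node $k$ of an essential arc has $D_k<D_t$. By Lemma 1(a), it bids at least once.

Let $2\le b\le L$ and $d=\lfloor L/b\rfloor$, and suppose that

$$M<w^{b-2}. \tag{7}$$

Divide the $L$ stages into $d$ consecutive *blocks* of at least $b$ stages each, and choose one node in each boundary layer. Consider the paths across a block between its two chosen nodes. Shifting the nodes of all its inner layers cyclically by the same amount divides these paths into at least $w^{b-2}$ classes. Each class consists of $w$ paths with disjoint interiors.

The form of an essential arc contains at most one path across the block. By (7), there is a class in which *no path is contained in the form of an essential arc*. We fix such a class in each block and call its members *lanes*. A *route* is a source-to-sink path made of one lane from each block. There are $w^d$ routes.

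A lane $\rho$ of a route $\alpha$ is *completed* by the last arc of $Q_\alpha$ whose form meets $\rho$. The form of the part of $Q_\alpha$ before that arc contains some, but not all, arcs of $\rho$. We order the blocks according to when their lanes are completed along $Q_\alpha$, breaking ties arbitrarily, and call this the *order of* $\alpha$.

Given a list $(\rho_0,\ldots,\rho_h)$ of distinct lanes, the *trace* of $\alpha$ is the set of listed lanes that it uses. We say that $\alpha$ *follows the list* if these lanes occur in the list in the order of $\alpha$.

**Lemma 3:** Under (7), there is a set $\Gamma$ of at least $w^d/(4w^2L^2)$ routes with the following property. For every list of lanes, $T(H)$ is at least the number of distinct traces of routes in $\Gamma$ that follow the list.

**Proof:** We proceed in five steps.

**Step 1 (Choice of $\Gamma$).** For each route $\alpha$, choose an arc of $G$ that occurs in the last nonzero form on $Q_\alpha$. The lanes have $wL$ arcs in all, so the same arc $e^*$ is chosen for at least $w^d/(wL)$ routes. Keep only these routes. Let $X$ consist of $e^*$, the arcs of the other lanes of its block, and all arcs on no lane. This set meets every source-to-sink path, so Lemma 2 gives a path $R$.

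Go through the arcs of $R$ in order, and for each of them go through the arcs $e$ of $G$ that occur in its form.

- If at least a quarter of the current routes avoid $e$, keep only those routes, put $X'=X\cup\{e\}$, and stop.
- Otherwise keep only the routes that use $e$, declare the block of $e$ *fixed*, and continue.

If we reach the end of $R$, put $X'=X$. Let $\Gamma$ be the set of remaining routes.

Fixing a new block retains more than three quarters of the routes, and a step in an already fixed block retains all of them. If $f$ blocks become fixed, then $(3/4)^fw^d/(wL)\le w^{d-f}$. Hence $(4/3)^f\le(3w/4)^f\le wL$, and

$$|\Gamma|\ge\frac14\Big(\frac34\Big)^f\frac{w^d}{wL}\ge \frac{w^d}{4w^2L^2}.$$

Call a block *free* if the routes of $\Gamma$ do not all use the same lane in it. Call a form *short* if it vanishes on $X'$. A path from $1$ with a short form lies in $H_X$ and cannot use an arc of $R$ at which we stopped. Lemma 2(a) therefore gives:

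(A) If a simple path from $1$ to a node of $R$ has a short form, that form vanishes on the free blocks.

Each $\alpha\in\Gamma$ meets $X'$ only in $e^*$. Let $z_\alpha$ be the start node of the last arc of $Q_\alpha$ with nonzero form, and let $B_\alpha$ be the form of $Q_\alpha$ up to $z_\alpha$. Then $B_\alpha$ is short and nonzero.

A short form that is a circulation in $G$ is supported on the lanes and is constant along each lane. In each block these constants add up to zero. This implies:

(B) Let $F,F'\ge0$ differ by a short circulation. If $F'$ vanishes on at least one arc of each lane of a block, then $F=F'$ on that block.

Indeed, the constants of $F-F'$ in that block are nonnegative and add up to zero.

**Step 2 (Choice of the lengths).** Let a list be given. We may delete its lanes in blocks that are not free, since this does not reduce the number of traces to be counted. Let $(\rho_0,\ldots,\rho_h)$ be what remains.

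Choose rationally independent numbers $\varphi_u$ for the nodes of $G$, such that $y_{uv}=\varphi_v-\varphi_u$ lies in $[1,2]$ for every arc $(u,v)$. A form $F$ has $F\cdot y=0$ exactly when it is a circulation. Take $\eta\in(0,1)$ smaller than every nonzero $|F\cdot y|$ with $\|F\|_1\le2C$, and put

$$\delta=\frac{\eta}{2C+1},\qquad\qquad \epsilon=\frac{\delta}{2^{h+1}}.$$

Obtain $x$ from $y$ by adding $\epsilon2^m$ on the first arc of $\rho_m$, for each $m$, and adding $7C$ on every arc of $X'$. The lengths outside $X'$ lie in $[1,3]$. For forms of norm at most $C$ we then have:

(C) A form that is nonnegative on $X'$ is short if and only if its value is at most $3C$.

(D) Two short forms whose values differ by at most $\delta$ differ by a circulation.

For (D), note that the difference $F$ of the two forms satisfies $|F\cdot y|\le\delta+2C\delta=\eta$.

For $\alpha\in\Gamma$ let $\nu_\alpha=\sum 2^m$, the sum being over the lanes $\rho_m$ in its trace. All source-to-sink paths have the same length under $y$, and all meet $X'$. Hence $D_t>7C$, and

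$$\sum_{(i,j)\in Q_\alpha}r_{ij}=\alpha\cdot x-D_t\le\epsilon\nu_\alpha<\delta<1. \tag{8}$$

Every cycle of $H$ has length at least $1$.

**Step 3 (Signs of the price forms).** We claim that the following statements hold throughout the iterations of level at most $3C$.

(E) All price forms are nonnegative on $X'$.

(F) If a node $j$ of $H_X$ is held by its owner and $\Phi_j$ is short, then $\Phi_j$ is nonnegative on the free blocks.

Both hold initially. Before and after such an iteration, the form of $P$ is short by (C), so $P$ lies in $H_X$. The form $F_{ij}$ subtracted in Eq. (4) is therefore short, and (E) is preserved.

For (F), we need only consider a bid for $j$ by its owner $i$ that makes $\Phi_j$ short. By Eq. (4) and (E), both $F_{ik}$ and $\Phi_k$ are short. Thus $k\in A_X(i)$, and $k$ is held by its owner by Lemma 2(b). By induction, $\Phi_k$ is nonnegative on the free blocks. Finally, $F_{ij}$ vanishes on the free blocks: either $j=i$, or $j\in R$ and (A) applies to the extended path. This proves (F).

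**Step 4 (Each route that follows the list gives a level).** Let $\alpha\in\Gamma$ follow the list. We show that $B_\alpha\cdot x$ is the level of an iteration.

We have $D_{z_\alpha}\le B_\alpha\cdot x\le3C<D_t$, so $z_\alpha$ is active at level $D_{z_\alpha}$. Apply Lemma 1(b) repeatedly, going backward along $Q_\alpha$ from $z_\alpha$. The numbers $r_{ij}$ on this part of $Q_\alpha$ add up to $B_\alpha\cdot x-D_{z_\alpha}$. Hence each of its nodes $k$ is active at a level $\tau_k$, these levels do not decrease as we go backward, and by (8),

$$B_\alpha\cdot x-\epsilon\nu_\alpha\le\tau_k\le B_\alpha\cdot x. \tag{9}$$

If the trace is empty, we are done. Otherwise let $m_1>\cdots>m_n$ be the indices of its lanes, and let $k_l$ be the start node of the arc that completes $\rho_{m_l}$. Since $\alpha$ follows the list, $\tau_{k_1}\le\cdots\le\tau_{k_n}$.

Fix $l$, and consider an extension of level $\tau_{k_l}$ after which $k_l\in P$. Let $j$ be the appended node. The parts of $P$ and $Q_\alpha$ up to $k_l$ have short forms, and by (8) their lengths differ by less than $\delta$. By (D) and (B), their forms agree on the block of $\rho_{m_l}$. So the form of $P$ is positive on an arc of $\rho_{m_l}$. This block is free, so (A) shows that $j\notin R$. Thus $j$ was held by its owner before the extension.

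Let $F$ be the form of the extended path plus the form $\Phi_j$ before the bid. Then $F\cdot x=\tau_{k_l}\le3C$. By (C) and (E), both $F$ and $\Phi_j$ are short. By (F), the form $F$ is nonnegative on the free blocks and positive on an arc of $\rho_{m_l}$. By (9) and (D), the difference $F-B_\alpha$ is a short circulation.

Now consider

$$F'=\alpha+(F-B_\alpha)=F+(\alpha-B_\alpha).$$

The first expression shows that $F'$ is constant on each lane, with integer constants adding up to $1$ in each block. The second shows that $F'$ is nonnegative on the free blocks and positive on $\rho_{m_l}$. So $F'$ selects exactly one lane in each free block, and $\rho_{m_l}$ is among the selected lanes.

Let $\nu^l$ be the sum of $2^m$ over the selected lanes $\rho_m$ of the list. Evaluating the short circulation $\alpha-F'$ gives

$$B_\alpha\cdot x-\tau_{k_l}=\epsilon(\nu_\alpha-\nu^l). \tag{10}$$

Therefore $0\le\nu^1\le\cdots\le\nu^n\le\nu_\alpha$, and the binary digit of $\nu^l$ in position $m_l$ is $1$.

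Put $\sigma_0=0$ and $\sigma_l=2^{m_1}+\cdots+2^{m_l}$. If $\nu^l\ge\sigma_{l-1}$, then

$$0\le\nu^l-\sigma_{l-1}\le\nu_\alpha-\sigma_{l-1}<2^{m_l+1}.$$

Since $\sigma_{l-1}$ is a multiple of $2^{m_l+1}$, the condition on the digit forces $\nu^l\ge\sigma_l$. By induction $\nu^n\ge\sigma_n=\nu_\alpha$, and Eq. (10) gives $\tau_{k_n}=B_\alpha\cdot x$.

**Step 5 (Different traces give different levels).** Suppose that $\alpha,\beta\in\Gamma$ and $B_\alpha\cdot x=B_\beta\cdot x$. By (D), the form $B_\alpha-B_\beta$ is a short circulation. So is $\alpha-\beta$. Hence the nonnegative forms $\alpha-B_\alpha$ and $\beta-B_\beta$ differ by a short circulation. They are forms of essential arcs, so neither contains a lane, and they are equal by (B). It follows that $\alpha\cdot x=\beta\cdot x$. Thus $\nu_\alpha=\nu_\beta$, and the traces coincide. **Q.E.D.**

### Finding a good list

For large $w$, many routes have the same order. For $w=2$ there are far more orders than routes, and we use only a small set of blocks.

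**Lemma 4:** Let $\Gamma\subset\{0,1\}^d$ have at least $2^{0.96d}$ elements, and let each element carry a linear order of the $d$ coordinates. For $d$ sufficiently large, there are $\beta\in\Gamma$ and a set $J$ of coordinates such that $2^{\Omega(d/\log d)}$ sets $S\subset J$ have the following property: some $\alpha\in\Gamma$ agrees with $\beta$ on $S$, orders $S$ as $\beta$ does, and differs from $\beta$ in every coordinate of $J\setminus S$.

**Proof:** Put $\ell=\lfloor d/(30\log d)\rfloor$. For a set $S$ of $\ell$ coordinates, classify the elements of $\Gamma$ by their values on $S$ and their order on $S$. There are at most $2^\ell\ell!\le d^\ell\le2^{d/30}$ classes. So at least half of the elements $\beta$ lie in classes of size at least $2^{0.96d-d/30-1}>2^{0.92d}$.

A Hamming ball of radius $d/3$ has at most $2^{0.92d}$ points, because the binary entropy of $1/3$ is less than $0.92$. The class of each such $\beta$ therefore contains an $\alpha$ that differs from $\beta$ in more than $d/3$ coordinates, all outside $S$. Let $S'$ be any $\ell$ of these coordinates. We obtain in this way at least

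$$\frac{|\Gamma|}{2}\binom d\ell\binom{\lceil d/3\rceil}{\ell}$$

triples $(\beta,S,S')$.

The pair $(\beta,J)$, with $J=S\cup S'$, takes at most $|\Gamma|\binom d{2\ell}$ values. Since $\binom d\ell\binom{d-\ell}\ell=\binom d{2\ell}\binom{2\ell}\ell$, some pair occurs with at least

$$\frac12\binom{2\ell}{\ell}\frac{\binom{\lceil d/3\rceil}{\ell}}{\binom{d-\ell}{\ell}}\ \ge\ \frac{4^\ell}{4\ell+2}\Big(\frac{d/3-\ell}{d}\Big)^{\ell}\ \ge\ \frac{1.2^{\,\ell}}{4\ell+2}$$

different sets $S$. **Q.E.D.**

**Proof of Proposition 2:** First let $w=2$. Suppose that (7) holds, that $L$ is large, and that $d\ge25\log(16L^2)$. Then the set $\Gamma$ of Lemma 3 has at least $2^{0.96d}$ routes. Take $\beta$ and $J$ from Lemma 4, and list the lanes of $\beta$ in the blocks of $J$, in the order of $\beta$. Each set $S$ in Lemma 4 gives a route that follows this list, and different sets give different traces. Hence

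$$T(H)\ge2^{\Omega(d/\log d)}. \tag{11}$$

(a) Take $b=\lceil\sqrt{L/\log L}\,\rceil+2$. If (7) fails, the result follows from (6). Otherwise it follows from (11), since $d=\Theta(\sqrt{L\log L})$.

(b) Take $b=\lceil c\log L\rceil+3$. Then (7) holds, and (11) applies with $d=\Theta(L/\log L)$.

(c) Now let $w\ge L\ge4$, and take $b=\lceil\sqrt L\rceil$, so that $\sqrt L-2\le d\le\sqrt L$. If (7) fails, (6) gives $W(H)\ge w^{\sqrt L-2}$. Otherwise at least $|\Gamma|/d!$ routes of $\Gamma$ have the same order. List all lanes, block by block, in this order. These routes follow the list and have distinct traces. Since $d!\le L^{d/2}\le w^{d/2}$ and $4w^2L^2\le w^5$, Lemma 3 gives

$$W(H)\ge T(H)\ge\frac{w^d}{4w^2L^2\,d!}\ge w^{d/2-5}\ge w^{\sqrt L/2-6}.$$

**Q.E.D.**
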